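\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Assumption}

\title{A Short Proof of the PAC-Bayesian Rate\\ for High Dimensional Bipartite Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the theorem of Guedj and Robbiano on the Gibbs estimator for bipartite ranking, in a sparse additive Sobolev model under a margin condition. We derive their bound from the inequalities of Jensen and Cauchy--Schwarz and one Gaussian computation. The proof involves no optimization and does without their density assumption, which turns out to fail for trigonometric dictionaries. The original argument also contains an incorrect approximation step. A suitable choice of dictionary repairs it for every smoothness $\tau>1/2$, with the same prior, the same temperature and no logarithmic loss. For $\tau\le1/2$, no estimator satisfies the bound under the margin and Sobolev assumptions alone.
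\end{abstract}

\section{Introduction}

In bipartite ranking, one learns from binary labels a scoring function that places positive instances above negative ones. Performance is measured by the probability of misordering a pair, whose empirical version is a U-statistic. Fast rates under low noise conditions were obtained in \cite{CLV} for empirical risk minimization, in \cite{CR} for plug-in rules and in \cite{Rob} for aggregates. The PAC-Bayesian method \cite{Cat} was applied to linear scores in \cite{RACL,ARC}. Guedj and Robbiano \cite{GR}, building on \cite{GA}, applied it to sparse additive scores.
\medskip

Their main result is \cite[Theorem 6]{GR}. It concerns a regression function that is a sum of $d_0$ univariate functions of Sobolev smoothness $\tau$, under a margin condition of exponent $\alpha$ and a density assumption. Put $\gamma=\frac{1+(1+\alpha)\tau}{1+(2+\alpha)\tau}$. The theorem states that the Gibbs estimator $\hat s$ with inverse temperature $\Upsilon n^\gamma$ has, with probability at least $1-\e$, excess risk
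\begin{equation}\label{target}
\er(\hat s)\le C_1n^{-\frac{(1+\alpha)\tau}{1+(2+\alpha)\tau}}+C_2\bigl(2\log(2/\e)+K+d_0\log(C_3n^\gamma)\bigr)n^{-\gamma}.
\end{equation}
Here $K=2\bigl(d_0\log\frac{de}{d_0}+\log\frac1{1-\beta}\bigr)$, the ambient dimension is $d$, and $\beta$ is a parameter of the prior. The only proof we know of is the original one. It uses the Legendre transform of the Kullback--Leibler divergence, two deviation bounds, a variance computation, Bennett's inequality, the density assumption and four successive optimizations.
\medskip

Our proof rests on two observations. First, a ranking does not change when the score is multiplied by a positive number, so the uniform laws on balls in the prior may be replaced by Gaussian laws. Second, the margin condition, applied to a locally reversed copy of the regression function, already bounds the cost of Gaussian noise in the score. The density assumption is then unnecessary.
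\medskip

Three defects of the original must be taken into account.
\begin{enumerate}
\item The statement leaves the dictionary and its size $M$ unspecified. The proof takes the first $M$ elements of the basis defining the Sobolev class. For the usual trigonometric basis the density assumption then fails for every distribution (Proposition~\ref{P:empty}), so the theorem is true but empty.
\item The proof bounds the supremum norm of a Sobolev tail by a multiple of $M^{-\tau}$. The correct order is $M^{1/2-\tau}$.
\item The proof counts $d_0$ parameters in a model that has $d_0M$. With the right count, it yields an extra logarithm in the leading term.
\end{enumerate}
We therefore prove \eqref{target} \emph{without} the density assumption, and we specify the dictionary (Corollary~\ref{C:main}). If the tail bound used in \cite{GR} is granted, it suffices to rescale the trigonometric dictionary. If it is not, a longer dictionary works for $\tau>1/2$ with an adjusted $\beta$, and a compressed dictionary works for $\tau>1/2$ and every $\beta$. Only the compression uses an outside result, namely the existence of restricted isometries. The restriction to $\tau>1/2$ is necessary (Proposition~\ref{P:half}).
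\medskip

Several ingredients are borrowed. Theorem~\ref{T:gen} is a compact form of the arguments of Catoni \cite{Cat} and Zhang \cite{Zha}. We combine exponential moments before passing to probabilities, as in \cite{GM}; see also \cite{SM}. The treatment of U-statistics is Hoeffding's \cite{Hoe}. Langford and Shawe-Taylor \cite{LS} used a Gaussian with a distant centre for a scale invariant loss. Gaussian priors are known to give Sobolev rates without logarithms in white noise and regression models \cite{KVZ,Suz}. Lemma~\ref{L:gap} is a ranking analogue of a standard implication between margin conditions \cite{BBL}; see \cite{Rob} for such conditions in ranking. The compression follows Kashin's method for the widths of Sobolev classes \cite{Kas}, in the form given to it by compressed sensing \cite{BDDW,FR}.
\medskip

Sections~\ref{S:not} and \ref{S:est} describe the setting and the estimator. The results are stated in Section~\ref{S:or} and summarized in Section~\ref{S:con}. All proofs are in Section~\ref{S:proofs}.

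\section{Notation}\label{S:not}

Let $(\bX,Y)$ take values in $[-1,1]^d\times\{\pm1\}$, let $\eta(\cdot)=\PP[Y=1\mid\bX=\cdot]$, and let $(\bX',Y')$ be an independent copy. For a function $s$, write $\Delta s=s(\bX)-s(\bX')$. Put $W=(Y-Y')/2$ and $\sign0=0$. The ranking loss is
\[
\ell_s=\tfrac12\bigl(|W|-W\sign\Delta s\bigr).
\]
Its mean is $L(s)$. Its average over the ordered pairs of distinct observations in an i.i.d.\ sample of size $n\ge2$ is $L_n(s)$. We set $\er=L-L(\eta)$ and $\er_n=L_n-L_n(\eta)$.
\medskip

Let $D_s=\frac12|\sign\Delta s-\sign\Delta\eta|\in\{0,\frac12,1\}$ record the disagreement between $s$ and $\eta$. Since $\E[W\mid\bX,\bX']=\Delta\eta$,
\begin{equation}\label{excess}
\er(s)=\E\bigl[|\Delta\eta|D_s\bigr],\qquad(\ell_s-\ell_\eta)^2\le D_s.
\end{equation}
A tie counts here as half an error. The excess risk formula and the variance bound in \cite{GR} presuppose that there are no ties, and in that case the definitions agree. Throughout, $\|\cdot\|$ is the Euclidean norm and $\KL$ is the Kullback--Leibler divergence.

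\section{PAC-Bayesian estimation of the scoring function}\label{S:est}

Given a deterministic dictionary $\phi_1,\dots,\phi_M$ of functions on $[-1,1]$, define
\[
s_\theta(\mathbf x)=\sum_{j=1}^d\sum_{k=1}^M\theta_{jk}\phi_k(x_j),\qquad\theta\in\R^{dM}.
\]
We regard functions of $s_\theta$ as functions of $\theta$. For a prior $\pi$ and an inverse temperature $\delta>0$, the estimator of \cite{GR} is $\hat s=s_{\hat\theta}$, where $\hat\theta$ is drawn from the law proportional to $e^{-\delta L_n}\pi$. This law can be written
\[
Z^{-1}e^{-\delta\er_n}\pi,\qquad Z=\int e^{-\delta\er_n}\dd\pi.
\]
Probabilities involving $\hat s$ refer to both the sample and the draw, and $\e\in(0,1)$ is arbitrary.

\section{Oracle inequalities}\label{S:or}

We start from a measurable function $\psi\ge0$ such that, for every $s$ and both signs,
\begin{equation}\label{mgf}
\E\exp\bigl[\pm\delta(\er_n(s)-\er(s))\bigr]\le e^{\psi(s)}.
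\end{equation}

\begin{theo}\label{T:gen}
Under \eqref{mgf}, for any prior $\pi$, with probability at least $1-\e$,
\[
\delta\er(\hat s)-\psi(\hat s)\le\inf_\rho\Bigl\{\int(\delta\er+\psi)\dd\rho+\KL(\rho,\pi)\Bigr\}+2\log(1/\e),
\]
where $\rho$ ranges over probability measures.
\end{theo}

This is \cite[Theorem 1]{GR}, with $\KL$ in place of $2\KL$ and $1/\e$ in place of $2/\e$.

\begin{lemma}\label{L:mgf}
If $\delta\le n/3$, then \eqref{mgf} holds with $\psi(s)=3\delta^2\,\E[D_s]/n$.
\end{lemma}

\subsection{Using a sparsity-promoting prior}

A model $\m\in\{0,1\}^d$ selects $|\m|_0$ covariates, hence a coordinate subspace of $\R^{dM}$ of dimension $|\m|_0M$. Let $\mathcal B_\m$ be the centred ball of radius $2$ in this subspace. For $\beta\in(0,1)$, the prior of \cite{GR} is
\begin{equation}\label{prior}
\pi=\sum_\m p_\m\,\mathrm{Unif}_{\mathcal B_\m},\qquad p_\m\propto\binom d{|\m|_0}^{-1}\beta^{|\m|_0M}.
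\end{equation}
It is analysed there under the following density assumption, adapted from \cite{RACL}.

\begin{cond}\label{A:dens}
There is $c>0$ with $\PP[\Delta s_\theta\ge0,\ \Delta s_{\theta'}\le0]\le c\|\theta-\theta'\|$ for all unit vectors $\theta,\theta'$.
\end{cond}

Let $\varphi_1=1/\sqrt2$, $\varphi_{2k}(x)=\cos(\pi kx)$ and $\varphi_{2k+1}(x)=\sin(\pi kx)$ be the trigonometric basis.

\begin{prop}\label{P:empty}
If the span of the dictionary contains $\varphi_1$, or contains $\varphi_2,\dots,\varphi_5$, then Assumption~\ref{A:dens} fails for every law of $\bX$.
\end{prop}

None of our results uses Assumption~\ref{A:dens}.

\subsection{Faster rates with a margin condition}

\begin{cond}\label{A:margin}
There are $\alpha\in[0,1]$ and $C\ge1$ such that $\E[D_s]\le C\er(s)^{\alpha/(1+\alpha)}$ for every measurable $s$.
\end{cond}

In the absence of ties, $\E[D_s]=\PP[\Delta s\,\Delta\eta<0]$ and this is the condition MA$(\alpha)$ of \cite{GR}.\footnote{When $\eta(\bX)$ has no atoms, including the functions $s$ with ties adds nothing. Apply the condition to $s\pm u\eta$, which have no ties for all but countably many $u$. Then average the two inequalities, use concavity and let $u\downarrow0$.} For $\alpha=0$ it always holds.

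\begin{theo}\label{T:margin}
Under Assumption~\ref{A:margin}, let $t\in(0,1]$ and $\delta=nt/(6C)$. For any prior $\pi$, with probability at least $1-\e$,
\[
\er(\hat s)\le\inf_\rho\Bigl\{3\int\er\dd\rho+\frac{2\KL(\rho,\pi)}\delta\Bigr\}+2t^{1+\alpha}+\frac{4\log(1/\e)}\delta.
\]
\end{theo}

The choice $t=n^{-1/(2+\alpha)}$ gives \cite[Theorem 3]{GR}, up to numerical constants. The next lemma is our substitute for the density assumption.

\begin{lemma}\label{L:gap}
Under Assumption~\ref{A:margin}, for every $u>0$,
\[
H(u):=\E\bigl[|\Delta\eta|\ind_{\{|\Delta\eta|\le u\}}\bigr]\le2(2Cu)^{1+\alpha}.
\]
\end{lemma}

\subsection{Rates of convergence on Sobolev classes}

The basis defining the Sobolev class is not named in \cite{GR}. We take the trigonometric one, as in \cite{GA}.

\begin{cond}\label{A:sob}
For a set $S^\star$ of $d_0\ge1$ covariates, $\eta(\mathbf x)=\sum_{j\in S^\star}\eta_j(x_j)$, where $\eta_j=\sum_{k\ge1}\theta^\star_{jk}\varphi_k$ and $\sum_kk^{2\tau}(\theta^\star_{jk})^2\le\kappa$.
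\end{cond}

For $\tau>1/2$ the series converges uniformly, and $\eta_j$ denotes its pointwise sum. From now on,
\[
t=n^{-\frac\tau{1+(2+\alpha)\tau}},\qquad\delta=\frac{nt}{6C}=\frac{n^\gamma}{6C},\qquad N=\lceil t^{-1/\tau}\rceil.
\]
As $t^{-1/\tau}=nt^{2+\alpha}\ge1$, we have
\begin{equation}\label{balance}
N^{-\tau}\le t,\qquad N/\delta\le12Ct^{1+\alpha}.
\end{equation}
Put $w_k=\min(1,k/N)^\tau$. We call the dictionary \emph{$A$-adapted} if
\begin{itemize}
\item[(D1)] for each $j\in S^\star$ there is $u_j\in\R^M$ with $\|u_j\|\le A$ and $\|\eta_j-\sum_ku_{jk}\phi_k\|_\infty\le AN^{-\tau}$;
\item[(D2)] $\sum_kw_k^2\phi_k(x)^2\le A^2N^{1-2\tau}$ for all $x$.
\end{itemize}

\begin{theo}\label{T:main}
Suppose that Assumptions~\ref{A:margin} and \ref{A:sob} hold, that the dictionary is $A$-adapted, and that $M\log(1/\beta)\le bN$. With the prior \eqref{prior}, with probability at least $1-\e$,
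\[
\er(\hat s)\le C_1n^{-\frac{(1+\alpha)\tau}{1+(2+\alpha)\tau}}+6C\bigl(K+4\log(1/\e)\bigr)n^{-\gamma},
\]
where $C_1=24(4CAd_0)^{1+\alpha}+12Cd_0(A^2+2\tau+2b)+2$.
\end{theo}

It remains to exhibit adapted dictionaries. The proof in \cite{GR} takes $M$ of order $N$ and uses a tail bound of the form
\begin{equation}\label{tail}
\Bigl\|\sum_{k>N}\theta^\star_{jk}\varphi_k\Bigr\|_\infty\le BN^{-\tau},\qquad j\in S^\star.
\end{equation}
This does not follow from Assumption~\ref{A:sob} with $B$ independent of $N$. Indeed, give $N$ cosines with indices in $(N,4N]$ the coefficient $\sqrt{\kappa/N}(4N)^{-\tau}$. Their sum at $0$ is $\sqrt\kappa\,4^{-\tau}N^{1/2-\tau}$. Part (a) below grants \eqref{tail}, while parts (b) and (c) do without it.

\begin{lemma}\label{L:dict}
Under Assumption~\ref{A:sob}, the following dictionaries are $A$-adapted, where $A$ depends only on $\tau$, $\kappa$ and, in case (a), $B$.
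\begin{enumerate}
\item[(a)] For $\tau>0$, if \eqref{tail} holds: $\phi_k=k^{-\tau}\varphi_k$ with $M=N$.
\item[(b)] For $\tau>1/2$: $\phi_k=k^{-\tau}\varphi_k$ with $M=\lceil N^{2\tau/(2\tau-1)}\rceil$.
\item[(c)] For $\tau>1/2$: a dictionary depending only on $\tau$ and $N$, of size $M\le c_\tau N$.
\end{enumerate}
\end{lemma}

\begin{coro}\label{C:main}
Let Assumptions~\ref{A:margin} and \ref{A:sob} hold with $\tau>1/2$. For every $\beta\in(0,1)$, the estimator built on dictionary (c) satisfies \eqref{target} with probability at least $1-\e$. Here $\Upsilon=1/(6C)$, $C_2=12C$, $C_3=1$, and $C_1$ depends only on $C,\alpha,\tau,\kappa,d_0,\beta$.

The same holds for dictionary (a), every $\tau>0$ and every $\beta$, provided \eqref{tail} holds; $C_1$ then also depends on $B$. It holds for dictionary (b) with $\beta=\beta_0^{N/M}$ and any $\beta_0\in(0,1)$; $C_1$ then depends on $\beta_0$ instead of $\beta$.
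\end{coro}

This is Theorem~\ref{T:main} with $b=c_\tau\log(1/\beta)$, $b=\log(1/\beta)$ and $b=\log(1/\beta_0)$, respectively. In case (b), the model weights $p_\m$ are those of a dictionary of size $N$ with parameter $\beta_0$. Our last result shows that the range $\tau>1/2$ cannot be enlarged without a further hypothesis.

\begin{prop}\label{P:half}
Let $0<\tau\le1/2$, $\kappa>0$ and $d=1$. For every $n$ and every estimator $\tilde s$, there is a distribution satisfying Assumption~\ref{A:sob}, and Assumption~\ref{A:margin} with $C=8$ and any $\alpha\in[0,1]$, for which $\E[\er(\tilde s)]\ge1/32$.
\end{prop}

\section{Conclusion}\label{S:con}

The bound \eqref{target} follows from the margin condition and two properties of the dictionary. Table~\ref{tab} lists the cases covered. We do not obtain \eqref{target} from Assumptions~\ref{A:margin} and \ref{A:sob} for the unscaled dictionary $\varphi_1,\dots,\varphi_N$. For that dictionary, our proof with $w_k=N^{-\tau}$ requires \eqref{tail} and loses a factor $\log n$ in the leading term. Dictionaries (a) and (b) are explicit, whereas (c) is deterministic but comes from an existence theorem.

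\begin{table}[ht]
\centering\small
\caption{The bound \eqref{target} under Assumptions~\ref{A:margin} and \ref{A:sob}, without Assumption~\ref{A:dens}.}\label{tab}
\begin{tabular}{lcccl}
\hline
Dictionary & Smoothness & $\beta$ & Extra hypothesis & Result\\
\hline
(a), rescaled & $\tau>0$ & any & \eqref{tail} & holds\\
(b), rescaled and longer & $\tau>1/2$ & $\beta_0^{N/M}$ & none & holds\\
(c), compressed & $\tau>1/2$ & any & none & holds\\
any & $\tau\le1/2$ & any fixed & none & fails\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{S:proofs}

The first five proofs make up the whole statistical argument. The construction of the dictionaries and the two negative results come afterwards.

\begin{proof}[Proof of Theorem~\ref{T:gen}]
Let $R(\rho)$ be the quantity in braces and $R$ its infimum, which we may assume finite. If $R(\rho)<\infty$, two applications of Jensen's inequality give
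\[
Z^{-1}\le\exp\Bigl(\KL(\rho,\pi)+\delta\int\er_n\dd\rho\Bigr)\le e^{R(\rho)}\int e^{\delta(\er_n-\er)-\psi}\dd\rho.
\]
Hence $\E[Z^{-1}]\le e^R$ by \eqref{mgf}. Put $U=\delta\er(\hat s)-\psi(\hat s)$. By the definition of $\hat s$ and \eqref{mgf},
\[
\E[Ze^U]=\E\int e^{\delta(\er-\er_n)-\psi}\dd\pi\le1.
\]
The Cauchy--Schwarz inequality gives $\E[e^{U/2}]\le e^{R/2}$. By Markov's inequality, $\PP[U>R+2\log(1/\e)]\le\e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:mgf}]
Let $p=\lfloor n/2\rfloor\ge n/3$, $\lambda=\pm\delta/p$ and $T=\ell_s-\ell_\eta$. Each permutation of the sample yields $p$ disjoint consecutive pairs, hence $p$ independent copies of $T$. The statistic $\er_n(s)$ is the average, over permutations, of the mean of these copies. By convexity, the bound $e^x\le1+x+x^2$ on $[-1,1]$, and \eqref{excess},
\[
\E e^{\pm\delta\er_n(s)}\le(\E e^{\lambda T})^p\le\bigl(1+\lambda\er(s)+\lambda^2\E[D_s]\bigr)^p\le\exp\bigl(\pm\delta\er(s)+3\delta^2\E[D_s]/n\bigr).\qedhere
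\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:margin}]
For $x\ge0$ we have $x^{\alpha/(1+\alpha)}\le t^\alpha+x/t$, as one sees by comparing $x$ with $t^{1+\alpha}$. By Lemma~\ref{L:mgf} and Assumption~\ref{A:margin}, \eqref{mgf} therefore holds with $\psi=\frac\delta2(t^{1+\alpha}+\er)$. Insert this in Theorem~\ref{T:gen} and multiply by $2/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:gap}]
Partition $\R$ into cells $[a,a+2u)$, and put $s=2a+2u-\eta$ wherever $\eta\in[a,a+2u)$. This score reverses the order of $\eta$ within each cell and preserves it between cells. Thus
\[
\er(s)=\E\bigl[|\Delta\eta|\ind_{\{\eta(\bX),\,\eta(\bX')\text{ share a cell}\}}\bigr]\le2u\,\E[D_s]\le2Cu\,\er(s)^{\alpha/(1+\alpha)},
\]
so that $\er(s)\le(2Cu)^{1+\alpha}$. Two numbers at distance at most $u$ share a cell in at least one of the two partitions with endpoints $2u\mathbb Z$ and $u+2u\mathbb Z$. Add the two bounds.
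\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Both $L_n(s_\theta)$ and $\er(s_\theta)$ depend on $\theta$ only through its direction. The uniform law on $\mathcal B_\m$ and the standard Gaussian law on its span induce the same law on directions. We may thus replace the former by the latter in \eqref{prior}, without changing the law of $\er(\hat s)$.

Let $\rho$ be the law of the vector with coordinates
\[
\theta_{jk}=\sqrt N\,u_{jk}+w_kg_{jk}\quad(j\in S^\star),\qquad\theta_{jk}=0\quad(j\notin S^\star),
\]
where the $g_{jk}$ are independent standard Gaussian variables.

\emph{Divergence.} The normalizing sum in \eqref{prior} is at most $1/(1-\beta)$, and $\binom d{d_0}\le(de/d_0)^{d_0}$. The model $S^\star$ therefore has weight at least $\exp(-d_0bN-K/2)$. Moreover $\KL(\mathcal N(a,w^2),\mathcal N(0,1))\le a^2/2+\log(1/w)$ for $w\le1$, and $\sum_k\log(1/w_k)\le\tau\log(N^N/N!)\le\tau N$. Consequently
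\begin{equation}\label{kl}
2\KL(\rho,\pi)\le d_0(A^2+2\tau+2b)N+K.
\end{equation}

\emph{Risk.} Let $\theta\sim\rho$ be independent of $(\bX,\bX')$, and put $h=s_\theta/\sqrt N-\eta$ and $\sigma=2Ad_0t$. Given $(\bX,\bX')$, the variable $\Delta h$ is Gaussian. By (D1), (D2) and \eqref{balance}, its mean is at most $\sigma$ in absolute value and its variance is at most $4d_0A^2t^2\le\sigma^2$. So $|\Delta h|$ is conditionally stochastically dominated by $\sigma(1+|g|)$, with $g$ standard Gaussian. Now $D_{s_\theta}\ne0$ forces $|\Delta\eta|\le|\Delta h|$. By \eqref{excess}, Lemma~\ref{L:gap} and $\E(1+|g|)^2\le4$,
\begin{equation}\label{risk}
\int\er\dd\rho\le\E\,H\bigl(\sigma(1+|g|)\bigr)\le8(2C\sigma)^{1+\alpha}.
\end{equation}

Substitute \eqref{kl} and \eqref{risk} in Theorem~\ref{T:margin}, and bound $N/\delta$ by \eqref{balance}.
\end{proof}

\noindent\emph{Remark.} When $\alpha=0$, one may replace \eqref{risk} by $\int\er\dd\rho\le\E|\Delta h|\le2\sigma$, which needs (D1) only in $\mathrm L^1$ of the law of $X_j$. If the $X_j$ have bounded densities, dictionary (a) has this property by Parseval's identity. This gives the bound of \cite[Theorem 5]{GR} for every $\tau>0$, without \eqref{tail}.

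\begin{proof}[Proof of Lemma~\ref{L:dict}, parts (a) and (b)]
Take $u_{jk}=k^\tau\theta^\star_{jk}$, so that $\|u_j\|\le\sqrt\kappa$. Note that $w_k^2\phi_k^2\le\max(k,N)^{-2\tau}$. Part (a) follows at once. In case (b), (D2) holds because
\[
\sum_{k\ge1}\max(k,N)^{-2\tau}\le\frac{2\tau}{2\tau-1}N^{1-2\tau},
\]
and (D1) holds because, by Cauchy--Schwarz,
\[
\sum_{k>M}|\theta^\star_{jk}|\le\sqrt{\frac\kappa{2\tau-1}}\,M^{1/2-\tau}\le\sqrt{\frac\kappa{2\tau-1}}\,N^{-\tau}.\qedhere
\]
\end{proof}

For part (c) we use the existence of restricted isometries (\cite{BDDW}; \cite[Chapter 9]{FR}), in the following form. \emph{There is an absolute constant $c_0$ such that, for all integers $1\le r\le J$, some real matrix $\Phi$ with $J$ columns and at most $c_0r\log(eJ/r)$ rows satisfies $\frac12\|z\|\le\|\Phi z\|\le2\|z\|$ whenever $z$ has at most $r$ nonzero entries.}

We recall a standard consequence. Split any $z\in\R^J$ into blocks $z_0,z_1,\dots$ of $r$ entries (the last possibly fewer), in decreasing order of magnitude. Then $\sum_{i\ge1}\|z_i\|\le\|z\|_1/\sqrt r$, whence
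\[
\|z\|\le2\|\Phi z_0\|+\sum_{i\ge1}\|z_i\|\le2\|\Phi z\|+5\|z\|_1/\sqrt r.
\]
This is an inequality between the support functions of two compact convex sets. The resulting inclusion says that every $v\in\R^J$ can be written as
\begin{equation}\label{split}
v=\Phi^{\top}y+v',\qquad\|y\|\le2\|v\|,\qquad\|v'\|_\infty\le5\|v\|/\sqrt r.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L:dict}, part (c)]
Begin with $\phi_k=k^{-\tau}\varphi_k$ for $k\le N$. As in (a), these functions represent the first $N$ terms of $\eta_j$ with coefficient norm at most $\sqrt\kappa$, and contribute at most $N^{1-2\tau}$ to (D2). We now append functions for each dyadic block
\[
f_l=\sum_{P<k\le2P}\theta^\star_{jk}\varphi_k,\qquad P=2^lN,\quad l\ge0.
\]
Put $a_l=2^{-l(2\tau-1)/4}$ and $J=4P$. Let $v=(f_l(x_i))_{1\le i\le J}$, where $x_i=-1+2i/J$. Averaging over this grid is exact for trigonometric polynomials of degree less than $J$, and $f_l$ has degree at most $P$. Hence
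\[
\|v\|^2=2P\int_{-1}^1f_l^2\le2\kappa P^{1-2\tau}=2\kappa N^{1-2\tau}a_l^4.
\]
Let $F_P(x)=\sum_{|k|<P}(1-|k|/P)\cos(\pi kx)\ge0$ be the Fej\'er kernel. The de la Vall\'ee Poussin kernel $V=2F_{2P}-F_P$ has degree less than $2P$, and its coefficients equal $1$ for $|k|\le P$. With $z(x)=(V(x-x_i)/J)_{i\le J}$, exactness of the averages gives
\[
f_l(x)=\langle v,z(x)\rangle,\qquad\|z(x)\|_1\le3.
\]

If $Na_l^2<1$, append nothing. The error is then $\|f_l\|_\infty\le3\|v\|\le3\sqrt{2\kappa}\,N^{-\tau}a_l$.

Otherwise, fix a matrix $\Phi$ as above with $r=\lfloor Na_l^2\rfloor\ge Na_l^2/2$, and append the coordinates of
\[
x\mapsto N^{1/2-\tau}a_l\,\Phi z(x).
\]
These functions do not depend on $\eta$, and there are at most $c_0Na_l^2\log(8e\,2^la_l^{-2})$ of them. The columns of $\Phi$ have norm at most $2$, so $\|\Phi z(x)\|\le6$ and the contribution to (D2) is at most $36N^{1-2\tau}a_l^2$. By \eqref{split},
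\[
f_l(x)=\langle y,\Phi z(x)\rangle+\langle v',z(x)\rangle.
\]
The first term is a combination of the new functions with coefficient norm at most $2\sqrt{2\kappa}\,a_l$. The second is at most $15\|v\|/\sqrt r\le30\sqrt\kappa\,N^{-\tau}a_l$ in absolute value.

Since $a_l$ decays geometrically, summing over $l$ gives $M\le c_\tau N$, (D1) and (D2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:empty}]
If $s_\theta$ is constant for a unit vector $\theta$, the choice $\theta'=\theta$ gives $1\le0$.

In the second case, let $r=2/J$ for an integer $J\ge6$. Some interval $I=[a,a+r]\subset[-1,1]$ has $\PP[X_1\in I]\ge r/2$. With $y=x_1-a$, put
\[
f=\cos(2\pi y)-4\cos(\pi y),\qquad\tilde f=f-4\pi^3r^3\sin(\pi y).
\]
On $I$ we have $0\le f'=4\pi\sin(\pi y)(1-\cos(\pi y))\le2\pi^4r^3$ and $\cos(\pi y)\ge1/2$, so $\tilde f'\le0$. Therefore
\[
\PP[\Delta f\ge0,\ \Delta\tilde f\le0]\ge\PP[X_1,X_1'\in I,\ X_1\ge X_1']\ge r^2/8.
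\]
Fix representations of $\varphi_2,\dots,\varphi_5$ in the dictionary. The resulting coefficient vectors of $f$ and $\tilde f$ have norms bounded below and differ by $O(r^3)$, uniformly in $a$. They still differ by $O(r^3)$ after normalization. Assumption~\ref{A:dens} would give $r^2=O(r^3)$, which is false as $r\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:half}]
We hide independent random heights in more bumps than there are observations. Let $J=4n+2$, take an integer $Q\ge13J^2/\kappa$, and put
\[
h(x)=\frac1Q\sum_{l=1}^Q(1-2^lJ|x|)_+,\qquad\hat h_k=\int_{-1}^1h(x)\cos(\pi kx)\dd x.
\]
For $k\ge1$, the corresponding coefficient of $(1-R|x|)_+$ is $2R(1-\cos(\pi k/R))/(\pi k)^2$, which lies in $[0,\min(1/R,R/k^2)]$. Summing over $R=2^lJ$ gives $0\le\hat h_k\le4/(Qk)$. Also $0\le\hat h_0\le1/Q$ and $\sum_{k\ge1}\hat h_k\le h(0)=1$. Since $\tau\le1/2$, the weighted sum in Assumption~\ref{A:sob} is, for any translate of $h$, at most
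\[
\hat h_0^2/2+\sum_{k\ge1}(2k+1)\hat h_k^2\le13/Q.
\]
Let $x_i=-1+(2i-1)/J$ for $1\le i\le J$. For $\omega\in\{1/4,1\}^J$, put $\eta=\sum_i\omega_ih(\cdot-x_i)$. The summands have disjoint supports, so $0\le\eta\le1$. By the triangle inequality and the choice of $Q$, Assumption~\ref{A:sob} holds.

Let $\bX=x_I+\xi$, where $I$ is uniform on $\{1,\dots,J\}$, and $\xi\ge0$ is independent of $I$ with $h(\xi)$ uniform on $[1/2,1]$. Then $\eta(\bX)=\omega_Ih(\xi)$ has density at most $8$. By \eqref{excess}, $\E[D_s]\le16u+\er(s)/u$ for every $u>0$, and so $\E[D_s]\le8\er(s)^{1/2}\le8\er(s)^{\alpha/(1+\alpha)}$.

Now draw $\omega$ uniformly. With probability at least $1-(2n+1)/J=1/2$, the points $\bX$ and $\bX'$ fall in two distinct bumps containing no observation. On this event, the heights of the two bumps are independent of each other and of $(\tilde s,\bX,\bX')$. With probability $1/4$ they are $(1,1/4)$, and then $\Delta\eta\ge1/4$. With probability $1/4$ they are $(1/4,1)$, and then $\Delta\eta\le-1/4$. The values of $D_{\tilde s}$ in these two cases add up to $1$. By \eqref{excess}, the average of $\E[\er(\tilde s)]$ over $\omega$ is at least $\frac12\cdot\frac14\cdot\frac14$, so some $\omega$ has the required property.
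\end{proof}

\begin{thebibliography}{99}\footnotesize
\bibitem{ARC} P.~Alquier, J.~Ridgway and N.~Chopin. On the properties of variational approximations of Gibbs posteriors. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28, 2008.
\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem{Cat} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes--Monograph Series 56, 2007.
\bibitem{CLV} S.~Cl\'emen\c{c}on, G.~Lugosi and N.~Vayatis. Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.}, 36:844--874, 2008.
\bibitem{CR} S.~Cl\'emen\c{c}on and S.~Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. In \emph{ICML}, 441--448, 2011.
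\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GM} P.~Gr\"unwald and N.~Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{GA} B.~Guedj and P.~Alquier. PAC-Bayesian estimation and prediction in sparse additive models. \emph{Electron. J. Stat.}, 7:264--291, 2013.
\bibitem{GR} B.~Guedj and S.~Robbiano. PAC-Bayesian high dimensional bipartite ranking. \emph{J. Statist. Plann. Inference}, 2018. Numbering follows arXiv:1511.02729.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{Kas} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.
\bibitem{KVZ} B.~Knapik, A.~van der Vaart and J.~H. van Zanten. Bayesian inverse problems with Gaussian priors. \emph{Ann. Statist.}, 39, 2011.
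\bibitem{LS} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. In \emph{NIPS}, 2002.
\bibitem{RACL} J.~Ridgway, P.~Alquier, N.~Chopin and F.~Liang. PAC-Bayesian AUC classification and scoring. In \emph{NIPS}, 2014.
\bibitem{Rob} S.~Robbiano. Upper bounds and aggregation in bipartite ranking. \emph{Electron. J. Stat.}, 7:1249--1271, 2013.
\bibitem{Suz} T.~Suzuki. PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. In \emph{COLT}, 2012.
\bibitem{SM} N.~Syring and R.~Martin. Gibbs posterior concentration rates under sub-exponential type losses. arXiv:2012.04505.
\bibitem{Zha} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\end{thebibliography}
\end{document}
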